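\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exem}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\LL}{\mathbb L}
\newcommand{\UU}{\mathbb U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bq}{\mathbf q}
\newcommand{\av}[1]{\langle #1\rangle_t}

\begin{document}
\title[The parametric rate with a mismeasured covariate]{A necessary and sufficient condition for the parametric rate in hazard models with covariate measurement error}
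\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hazard of a failure time given a bounded covariate $Z$ is $\eta(t)f_\beta(Z)$, and $Z$ is seen only through $U=Z+\varepsilon$, where $\varepsilon$ has a known density. The baseline $\eta$, the density of $Z$ and the law of the censoring time given $Z$ are unspecified. For an arbitrary relative risk and an arbitrary error density, we determine exactly when $\beta$ and the cumulative baseline can be estimated at the rate $\sqrt n$. There must be enough weights $W$ such that $W(Z)$ and $W(Z)f_\beta(Z)$ both have unbiased estimators based on $U$. We construct a single estimator of $\beta$ that attains the information bound wherever this condition holds, even where the information is discontinuous in $\beta$. For Gaussian errors we quantify both sides of the alternative. For threshold, spline and categorical relative risks the condition fails, and the minimax risk is $\exp\{-\Theta(\log n/\log\log n)\}$. In the Cox model it holds, and for large $s=\beta^2\mathrm{Var}(\varepsilon)$ the efficient variance has the exact order $s^{5/2}e^{s/8}$, against $s^2e^{s}$ for the corrected score.

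\medskip\noindent\textsc{R\'esum\'e.}
Dans un mod\`ele \`a risques proportionnels dont la covariable est bruit\'ee, nous caract\'erisons les risques relatifs et les lois d'erreur qui permettent la vitesse param\'etrique, et nous construisons un estimateur efficace d\`es que celle-ci est possible. Pour un bruit gaussien, nous obtenons l'ordre du logarithme du risque minimax des mod\`eles \`a seuil et l'ordre exact de l'information du mod\`ele de Cox.
\end{abstract}
\maketitle

\noindent\textit{Keywords:} measurement error, general relative risk, information bound, efficient estimation, minimax rate, censoring.

\noindent\textit{MSC Classifications: Primary 62N02, 62G20; Secondary 62F12, 62C20.}

\section{Introduction}

Let $T$ be a failure time whose hazard function, given a covariate $Z\in\R^d$, is
\begin{equation}\label{model}
R(t\,|\,Z)=\eta(t)f_{\beta^0}(Z).
\end{equation}
The relative risk $f_\beta$ is known up to $\beta\in\R^m$, and the baseline $\eta$ is left unspecified. The choice $f_\beta(z)=e^{\beta^\top z}$ gives the Cox model, and $f_\beta(z)=1+\beta^\top z$ the excess relative risk model. Follow-up stops at a censoring time $T^c\le\tau$, and the covariate is recorded with an error $\varepsilon$ of known density $f_\varepsilon$. The data are $n$ independent copies of $\Delta=(X,D,U)$, where
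\[
X=\min(T,T^c),\qquad D=\ind_{T\le T^c},\qquad U=Z+\varepsilon .
\]
We ask two questions. For which $f_\beta$ and $f_\varepsilon$ can $\beta^0$ and $\Lambda(t)=\int_0^t\eta$ be estimated at the rate $\sqrt n$ without a model for $Z$? When they can, what is the smallest attainable variance for $\beta^0$?

\subsection{Earlier results and ideas}

Most of the literature concerns the Cox model. Prentice \cite{Pr} derived the hazard induced by $U$, and Hu, Tsiatis and Davidian \cite{HTD} studied likelihood methods. The corrected score of Nakamura \cite{Na} needs no model for $Z$, and Kong and Gu \cite{KG} proved that it is $\sqrt n$-consistent. Related corrections appear in \cite{HW,TD,Au}. The excess relative risk model is treated, with an instrumental variable, by Wang \textit{et al.} \cite{WCSK}. For threshold models, Agami, Zucker and Spiegelman \cite{AZS} compare methods that are approximate or that use a normal law for $Z$.

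Our starting point is the paper of Martin-Magniette and Taupin \cite{MT}, which treats general relative risks, with a parametric baseline and censoring independent of $Z$. Their idea, also used in regression by Butucea and Taupin \cite{BT}, is to insert a weight $W(Z)$ in a least squares criterion. They obtain the rate $\sqrt n$ if $Wf_\beta$ and $Wf_\beta^2$ have unbiased estimators that are smooth in $\beta$. Otherwise they give upper bounds, and they doubt that their criterion can reach the rate $\sqrt n$ for kinks or jumps under Gaussian errors. They give no lower bound and no optimal weight. It was therefore open whether such weights are a convenience of the method or a property of the model.

Concerning efficiency, the closest results are those of Tsiatis and Ma \cite{TM} and, for the Cox model, of Xu, Li and Song \cite{XLS}. Their estimators are locally efficient: they reach the bound when a working model for $Z$ is correct. Information bounds for designs in which $Z$ is observed on a subsample are in \cite{NEW}. General theory describes positive information by a range condition \cite{vdV91,Bo,AE}, but positive information does not by itself make the rate $\sqrt n$ attainable \cite{RB}.

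\subsection{Our results}

We first allow the censoring to depend on $Z$, as is usual in survival analysis.

We prove that corrected weights carry all the information on $\beta^0$ (Theorem \ref{thinfo}). This yields a necessary and sufficient condition for the parametric rate (Theorem \ref{thmain}). The condition involves only the true parameter. No regularity of $f_\beta$ in $z$ is required, and $f_\varepsilon$ is any density. Whenever the condition holds, the information bound is attained, by an estimator that uses no working model (Theorem \ref{theff}).

The main difficulty is that usable weights may exist at $\beta^0$ and at no other point nearby (Example \ref{expower}). One then cannot plug a preliminary estimator into the efficient score. Instead we expand around the point of a confidence cube at which the space of corrections is largest, and we shrink the cube repeatedly.

For Gaussian errors we go further. For the kinked and discontinuous relative risks of \cite{MT}, no power of $n$ is attainable, and we find the order of the logarithm of the minimax risk (Theorem \ref{thslow}). When the censoring is known to be independent of $Z$, an enlarged estimator attains the bound of that smaller model (Theorem \ref{thind}). Finally, in the Cox model, the efficient variance is roughly the eighth root of that of the corrected score when the error is large (Theorem \ref{thcox}).

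Section 2 fixes the model. Section 3 states the characterization, and Section 4 constructs the estimator. Examples and comments follow in Sections 5 and 6. Section 7 and the Appendix contain the proofs.

\section{Model, assumptions and notations}

\textbf{Notations.} The covariate lies in a known compact box $\cZ\subset\R^d$. Let $\mu$ be the uniform law on $\cZ$, and let $\nu=\mu\star f_\varepsilon$. The operator
\[
Kv(z)=\E\,v(z+\varepsilon)
\]
is a contraction from $\LL_2(\nu)$ to $\LL_2(\mu)$. We write $\|\cdot\|$ for the norm of $\LL_2(\nu)$, also for vector-valued functions, and $|\cdot|$ for Euclidean, $\ell^2$ and Hilbert--Schmidt norms. The gradient of $f_\beta$ in $\beta$ is $f^{(1)}_\beta$, and we drop the index $\beta$ at $\beta^0$. The empirical mean is $\PP_n$, and $c,C$ are positive constants. Put
\[
Y(t)=\ind_{X\ge t},\qquad N(t)=D\ind_{X\le t},\qquad N^c(t)=(1-D)\ind_{X\le t,\,X<\tau}.
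\]
Integrals in time are over $[0,\tau]$ unless indicated.

\medskip\textbf{Model assumptions.}
\begin{itemize}
\item[$(\mathbf A_1)$] The error $\varepsilon$ is independent of $(Z,T,T^c)$, and $T$ and $T^c$ are independent given $Z$.
\item[$(\mathbf A_2)$] The baseline $\eta$ and the $\mu$-density $g$ of $Z$ are bounded above and away from zero.
\item[$(\mathbf A_3)$] On $[0,\tau)$, $T^c$ has a conditional hazard $\eta^c(t,Z)$, bounded above and away from zero. Its remaining mass is at $\tau$.
\end{itemize}

\textbf{Smoothness and identifiability assumptions.}
\begin{itemize}
\item[$(\mathbf A_4)$] The point $\beta^0$ is interior to a compact convex set $\B$. On $\B\times\cZ$, $f_\beta(z)$ is measurable, bounded away from zero and $C^2$ in $\beta$, with bounded derivatives of orders $0$, $1$ and $2$.
\item[$(\mathbf A_5)$] If $\beta\ne\beta^0$, then $f_\beta/f$ is not almost everywhere constant.
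\end{itemize}
These assumptions define the model $\cM$. The bounds in $(\mathbf A_2)$ and $(\mathbf A_3)$ are unknown. In the model $\cM'$ we replace $(\mathbf A_3)$ by the following.
\begin{itemize}
\item[$(\mathbf A_3')$] The time $T^c$ is independent of $Z$ and has a bounded hazard $\eta^c(t)\ge0$ on $[0,\tau)$.
\end{itemize}
We write
\[
G(t,z)=g(z)\PP(X\ge t\,|\,Z=z),\qquad \av F=\E[F(Z)Y(t)]=\int F\,G(t,\cdot)\,d\mu .
\]
The function $G$ is bounded above and away from zero, and Lipschitz in $t$. The martingales given by $dM=dN-Yf(Z)\eta\,dt$ and $dM^c=dN^c-Y\eta^c\,dt$ are orthogonal.

\medskip\textbf{Scores and information.} A \emph{submodel} $(\PP_h)$ has parameters
\[
\beta^0+ha,\qquad g(1+h\alpha),\qquad \eta(1+h\gamma),\qquad \eta^c(1+h\zeta).
\]
Here $\alpha(z)$, $\gamma(t)$ and $\zeta(t,z)$ are bounded and $\E\alpha(Z)=0$. In $\cM'$, $\zeta$ depends on $t$ only. The likelihood ratio is $1+hS+O(h^2)$ uniformly, with score
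\[
S=\E\Big[\alpha(Z)+\int\Big(\frac{a^\top f^{(1)}}{f}(Z)+\gamma\Big)dM+\int\zeta\,dM^c\ \Big|\ \Delta\Big].
\]
Let $S_\beta$ be the score for $\beta$ alone. Let $\cT$ be the closure of the scores with $a=0$, and $\cT^\perp$ its orthogonal complement among the square integrable functions of $\Delta$ with mean zero. The efficient score $\widetilde S$ is the projection of $S_\beta$ on $\cT^\perp$, and $I=\E\widetilde S\widetilde S^\top$. No regular estimator of $\beta$ has asymptotic variance below $I^{-1}$ \cite[Theorem 25.20]{vdV}.

We say that $\theta=(\beta,\Lambda(\tau))$ is \emph{estimable at the parametric rate} at $\PP$ if some estimator satisfies
\begin{equation}\label{rate}
\lim_{R\to\infty}\ \sup_{\text{submodels}}\ \limsup_{n\to\infty}\ \PP_{1/\sqrt n}\big(\sqrt n\,|\widehat\theta-\theta_{1/\sqrt n}|>R\big)=0 .
\end{equation}
This is weaker than regularity. The supremum excludes estimators that merely guess the true value.

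\section{A necessary and sufficient condition for the parametric rate}

\subsection{Admissible weights}

Consider the closed space of \emph{corrected pairs}
\[
\Gamma_\beta=\{(v,w)\in\LL_2(\nu)^2:\ Kw=f_\beta Kv\ \ \mu\text{-a.e.}\},\qquad\Gamma=\Gamma_{\beta^0}.
\]
If $x=(v,w)\in\Gamma$, we call $W=Kv$ an \emph{admissible weight}, and we set $L_tx=\E[w(U)Y(t)]=\av{fW}$. Our conditions are the following.
\begin{itemize}
\item[$(\mathbf C_1)$] For every $t\in[0,\tau]$, some admissible $W$ has $\av{fW}\ne0$.
\item[$(\mathbf C_2)$] For every $a\neq0$, there are a time $t$ and an admissible $W$ with $\av{fW}=0$ and $\av{a^\top f^{(1)}W}\ne0$.
\end{itemize}
A single positive admissible weight gives $(\mathbf C_1)$. Suppose that the admissible weights are dense in $\LL_1(\mu)$. Then $(\mathbf C_1)$ holds, and $(\mathbf C_2)$ reduces to the condition already needed without measurement error:
\begin{equation}\label{nondeg}
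a^\top f^{(1)}/f\ \text{ is not a.e. constant when } a\ne0 .
\end{equation}

For a curve $x=(v,w)\in\LL_2([0,\tau];\Gamma)$, define
\[
\psi_x=\int v(t,U)\,dN(t)-\int w(t,U)Y(t)\eta(t)\,dt .
\]
We call the curve \emph{centered} if $L_tx(t)=0$ for almost all $t$.

\subsection{The characterization}

\begin{theo}\label{thinfo}
In the model $\cM$, assume $(\mathbf C_1)$. Then $\cT^\perp$ is the closure of the $\psi_x$ with $x$ centered, and
\begin{equation}\label{info}
a^\top Ia=\sup_{x\ \mathrm{centered}}\frac{\big(\int\av{a^\top f^{(1)}Kv(t)}\,\eta(t)\,dt\big)^2}{\E\psi_x^2},
\end{equation}
with $0/0=0$. The matrix $I$ is invertible if and only if $(\mathbf C_2)$ holds.
\end{theo}

\begin{theo}\label{thmain}
At every point of $\cM$, and for every error density, $\theta$ is estimable at the parametric rate if and only if $(\mathbf C_1)$ and $(\mathbf C_2)$ hold. In that case the estimator $\widehat\beta$ of Section 4 is asymptotically efficient.
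\end{theo}

\subsection{The rate when the condition fails}

An \emph{exponential polynomial} is a real function that is a finite sum of polynomials multiplied by complex exponentials. For $L>1$, let $\cM(L)$ be the set of laws with $\beta\in\B$ and with $g,\eta,\eta^c$ between $1/L$ and $L$.

\begin{theo}\label{thslow}
Let $d=1$, let $\varepsilon$ be Gaussian, and let $f_\beta=F_0+\sum_{j=1}^m\beta_jF_j$ with $F_0,\dots,F_m$ linearly independent in $\LL_1(\mu)$. Suppose that $\cZ$ splits into finitely many intervals on which the $F_j$ are exponential polynomials. Suppose also that, for some interior $\beta^0$, $f_{\beta^0}$ is given by different exponential polynomials on two of these intervals. Then, for large $n$,
\[
\exp\Big(-\frac{C\log n}{\log\log n}\Big)\le\inf_{\check\beta}\sup_{\cM(L)}\E|\check\beta-\beta|^2\le\exp\Big(-\frac{c\log n}{\log\log n}\Big).
\]
The lower bound remains true when $\eta\equiv1$ is known.
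\end{theo}

\section{Construction and study of the efficient estimator}

\subsection{Construction}

Let $\mathcal F$ consist of the functions $f_\beta$, $\beta\in\B$, and of their first partial derivatives in $\beta$. The known sequence
\[
\delta_n=\frac1{\log n}+\sup_{F\in\mathcal F}\ \sup_{\|v\|\le1}\ \inf_w\big\{\|Kw-FKv\|_{\LL_1(\mu)}+n^{-1/4}\|w\|\big\}
\]
tends to zero by Lemma \ref{lcomp}. For each $F$ and $v$, fix an approximate correction $R_Fv$ such that
\begin{equation}\label{approx}
\|KR_Fv-FKv\|_{\LL_1(\mu)}+n^{-1/4}\|R_Fv\|\le\delta_n\|v\| .
\end{equation}

Let $p_l(t)=(t/2\tau)^l$. For sequences of functions $\bv=(v_j)$ and $\bw=(w_j)$ of finite norm, define the $\ell^2$-valued kernel
\[
\kappa(\Delta,\Delta')=\Big(p_l(X)\,D\,\ind_{X'\ge X}\,\{v_j(U)w_k(U')-v_k(U)w_j(U')\}\Big)_{j,k,l\ge0}.
\]
Let $\UU_n[\bv,\bw]$ be its average over the ordered pairs of distinct observations, and put $\widehat\Psi[\bv,F]=\UU_n[\bv,(R_Fv_j)_j]$. The antisymmetry in $(j,k)$ is what removes the baseline.

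Let $(e_j)$ be an orthonormal basis of $\LL_2(\nu)^2$, and $\Pi_b$ the orthogonal projection on $\Gamma_b$. For $b\in\B$ set
\begin{gather*}
\bx^b=(\bv^b,\bw^b)=(2^{-j}\Pi_be_j)_j,\qquad \omega(b)=\|\bx^b\|^2,\\
\UU_n(b)=\UU_n[\bv^b,\bw^b],\qquad \widehat H_b=\widehat\Psi[\bv^b,f_b^{(1)}].
\end{gather*}
Here $\widehat H_b$ has $m$ columns in $\ell^2$. The function $\omega$ is upper semicontinuous by Lemma \ref{lanchor}. For each closed cube that meets $\B$, fix a maximizer of $\omega$ on the intersection and call it the \emph{anchor} of the cube. Anchors do not depend on the data.

\medskip\textbf{Step 1.} Let $\bu=(u_j)_{j\ge0}$, where $u_0=1$ and $(2^ju_j)_{j\geq 1}$ is an orthonormal basis of $\LL_2(\nu)$. Let $\widetilde\beta_0$ minimize $|\widehat\Psi[\bu,f_\beta]|$ over a $\delta_n$-net of $\B$ with $O(\delta_n^{-m})$ points.

\medskip\textbf{Step 2.} Put $r_k=2^{-k}\sqrt{\delta_n}$, and let $k_n$ be the last index with $r_k\ge(n\delta_n)^{-1/2}$. For $k=0,\dots,k_n$, take the cube of half-side $r_k$ centered at a point of $r_k\mathbb Z^m$ nearest to $\widetilde\beta_k$. Let $b_k$ be its anchor, and put
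\[
\widetilde\beta_{k+1}=b_k-(\widehat H_{b_k}^\top\widehat H_{b_k})^{-1}\widehat H_{b_k}^\top\UU_n(b_k).
\]

\textbf{Step 3.} Let $b=b_{k_n}$. With $\kappa$ the kernel of $\UU_n(b)$, put $\bar\kappa(\Delta,\Delta')=\kappa(\Delta,\Delta')+\kappa(\Delta',\Delta)$. Average $\bar\kappa(\Delta,\Delta')\bar\kappa(\Delta,\Delta'')^\top$ over $\lfloor n/3\rfloor$ disjoint triples of observations. Let $\widehat\Sigma$ be the nonnegative self-adjoint operator nearest to this average in Hilbert--Schmidt norm. Define $\rho$ and $\lambda$ by
\[
\rho(u)^2=|\bu(u)|^2+|\bx^b(u)|^2,\qquad \lambda^3=\delta_n+\int\rho^2\ind_{\rho>n^{1/8}}\,d\nu .
\]
The estimators are
\begin{gather*}
\widehat\beta=b-(\widehat A^\top\widehat H_b)^{-1}\widehat A^\top\UU_n(b),\qquad \widehat A=(\widehat\Sigma+\lambda)^{-1}\widehat H_b,\\
\widehat\Lambda(t)=\PP_n\Big[N(t)\,\frac{\widehat\bq(X)^\top\bv^b(U)}{|\widehat\bq(X)|^2}\Big],
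\end{gather*}
where
\[
\widehat\bq(t)=\PP_n\big[\{\bw^b(U)+(R_{f_b^{(1)}}\bv^b)(U)\,(\widehat\beta-b)\}Y(t)\big].
\]
If one of these operations is undefined, the estimators take fixed arbitrary values. The rounding in Step 2 is Le Cam's discretization device. The ridge in Step 3 is the one used by Carrasco and Florens \cite{CF} for infinitely many moment conditions.

\subsection{Asymptotic properties}

\begin{theo}\label{theff}
At every point of $\cM$ where $(\mathbf C_1)$ and $(\mathbf C_2)$ hold,
\[
\sqrt n(\widehat\beta-\beta^0)=I^{-1}\sqrt n\,\PP_n\widetilde S+o_P(1)\xrightarrow{\ \mathcal L\ }\mathcal N(0,I^{-1}),
\qquad \sup_{t\le\tau}|\widehat\Lambda(t)-\Lambda(t)|=O_P(n^{-1/2}),
\]
and $(\widehat\beta,\widehat\Lambda(\tau))$ satisfies \eqref{rate}.
\end{theo}

In $\cM'$ the censoring gives further equations. Append to the kernel of $\UU_n(b)$ the coordinates
\begin{equation}\label{extra}
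p_l(X)\,N^c(\tau)\,\ind_{X'\ge X}\,\{u_j(U)-u_j(U')\},\qquad j,l\ge0,
\end{equation}
and append the corresponding rows of zeros to $\widehat H_b$.

\begin{theo}\label{thind}
Let $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$. At every point of $\cM'$ where $(\mathbf C_1)$ and $(\mathbf C_2)$ hold, the enlarged estimator satisfies the conclusions of Theorem \ref{theff}, with the efficient score and the information of $\cM'$.
\end{theo}

\subsection{Consequence: the cost of a Gaussian error in the Cox model}

\begin{theo}\label{thcox}
Let $d=1$, $f_\beta(z)=e^{\beta z}$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$. Fix $\beta^0\ne0$, $g$, $\eta$ and $\eta^c$, and let $s=(\sigma\beta^0)^2\to\infty$. In $\cM$ as well as in $\cM'$,
\[
I^{-1}\asymp s^{5/2}e^{s/8}.
\]
The asymptotic variance of the corrected score estimator is $\asymp s^2e^s$.
\end{theo}

The proof shows that two explicit corrected pairs already give the optimal order. With $y=\beta^0u+s/2$, their first components are $1/(1+e^y)$ and $y/(1+e^y)$.

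\section{Examples}

\begin{exem}\label{exratio}\textbf{Cox, excess relative risk, polynomial, cosine and Cauchy models.}
Let $f=P/Q$, where $P$ and $Q$ are exponential polynomials. Suppose that $|f_\varepsilon^*(y)|\ge c\exp(-C|y|^r)$ for some $r$, where $^*$ is the Fourier transform. Choose an integer $k>r/2$ and let $W_0^*(y)=\exp\{-(y^\top y)^k\}$. For an exponential polynomial $E$, the transform $(EW_0)^*$ is a finite combination of derivatives of $W_0^*$ at complex shifts. So $(EW_0)^*/\overline{f_\varepsilon^*}$ is integrable, and $EW_0=Kv$ with $v$ bounded.

Hence $pQW_0$ is admissible for every polynomial $p$. These weights are dense in $\LL_1(\mu)$, since $QW_0\neq0$ almost everywhere. Under \eqref{nondeg}, $\widehat\beta$ is therefore efficient. This includes $f_\beta(z)=1/(1+\beta^2z^2)$, for which the bound in \cite{MT} is $\exp(-c\sqrt{\log n})$ under Gaussian errors.
\end{exem}

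\begin{exem}\label{exgauss}\textbf{Gaussian errors.}
By Lemma \ref{lbarg}, $(\mathbf C_1)$ forces $f$ to be a ratio of two entire functions of order at most $2$. Conversely, let $f=P/Q$ with $P,Q$ real entire functions of order less than $2$. The same lemma shows that every $pQ$ is admissible, so that $\widehat\beta$ is efficient under \eqref{nondeg}.
\end{exem}

\begin{exem}\textbf{Thresholds, splines and categories.}
Let $d=1$, and suppose that $f$ equals two different entire functions $E_1,E_2$ on two intervals. Under Gaussian errors a corrected pair satisfies $Kw=E_1Kv=E_2Kv$ identically, so the only admissible weight is zero. The Laplace, irregular and polygonal relative risks of \cite{MT} are of this type when a break lies inside $\cZ$, and Theorem \ref{thslow} applies to all three.
\end{exem}

\begin{exem}\label{expower}\textbf{Power relative risk.}
Let $f_\beta(z)=z^\beta$ on $[1,2]$, with Gaussian errors. If $z^\beta=P/Q$ with $P,Q$ entire, then $z(P'Q-PQ')=\beta PQ$. Comparing the lowest terms at $0$ shows that $\beta$ is an integer. By Example \ref{exgauss} and Lemma \ref{lN}, the information in $\cM$ is positive at the integers and zero elsewhere. The estimator $\widehat\beta$ is nevertheless efficient at each integer.
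\end{exem}

\section{Comments on the assumptions}

Our model does not contain that of \cite{MT}. We leave the baseline unspecified and let the censoring depend on $Z$, but we take $Z$ bounded. The necessity in Theorem \ref{thmain} and the lower bound in Theorem \ref{thslow} use the dependence of the censoring on $Z$, and we do not claim them in $\cM'$. The estimator $\widehat\beta$ involves infinite-dimensional projections, and we do not address its computation.

The lower bound on $g$ means that the support of $Z$ is known. In the Cox model with Gaussian errors it can be dropped from Theorems \ref{theff} and \ref{thind}. Indeed, Lemmas \ref{lN} and \ref{lfull} hold with $g\mu$ in place of $\mu$. The corresponding pairs are still given by \eqref{shift}, and truncating $v$ shows that $\Gamma$ is dense among them. The rest of the two proofs uses only the upper bound on $g$.

\section{Proofs}

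Since $\Lambda$ is bi-Lipschitz, a change of time reduces statements about scores to the case $\eta\equiv1$. We make this reduction in Sections \ref{s1}, \ref{s2} and \ref{s6}, and in the description of $\cT^\perp$ in Section \ref{s5}. For a function $\psi$ of $\Delta$, write $\psi_i(t)=\psi(t,i,\cdot)$, $i=0,1$. We shall often use
\begin{equation}\label{basic}
\E[\psi_x\,|\,Z,X,D]=\int Kv(t)(Z)\,dM(t),\qquad \E\psi_x^2\le C\int\|x(t)\|^2dt .
\end{equation}

\subsection{Proof of Theorem \ref{thinfo}}\label{s1}

In $\cM$, with constants that do not depend on $f_\varepsilon$,
\begin{equation}\label{norm}
\E\psi^2\asymp\int\big(\|\psi_1(t)\|^2+\|\psi_0(t)\|^2\big)dt+\|\psi_0(\tau)\|^2 .
\end{equation}
Every square integrable $\varphi(Z,X,D)$ has the orthogonal decomposition
\[
\varphi=\E[\varphi|Z]+\int W\,dM+\int\zeta\,dM^c .
\]
Here $W$ and $\zeta$ are $\varphi(Z,t,1)$ and $\varphi(Z,t,0)$, each minus $\E[\varphi|Z,X>t]$. Let $\cN$ be the space of mean zero $\psi$ that are orthogonal to all scores with $a=0$ and $\gamma=0$. By the decomposition, $\psi\in\cN$ if and only if $\E[\psi|Z,X,D]=\int W\,dM$ for some $W(t,Z)$.

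\begin{lem}\label{lN}
In $\cM$, the space $\cN$ is the closure of $\{\psi_x:x\in\LL_2([0,\tau];\Gamma)\}$.
\end{lem}

\begin{proof}
One inclusion follows from \eqref{basic}. Let $\psi\in\cN$. Then
\[
K\psi_0(t)=-f\int_0^tW,\qquad K\psi_1(t)=W(t)+K\psi_0(t)
\]
for almost all $t$, and the first identity also holds at $\tau$. Put $V(t)=\int_0^t(\psi_1-\psi_0)$, so that $KV(t)=\int_0^tW$. Then
\begin{equation}\label{xbar}
\bar x(t):=(V(t),-\psi_0(t))\in\Gamma\quad\text{for almost all $t$ and for }t=\tau .
\end{equation}
When $\psi=\psi_x$, this curve is $\bar x(t)=\int_0^tx$.

Subtracting $\psi_x$ with $x\equiv\bar x(\tau)/\tau$, we may assume that $\bar x(\tau)=0$. Then $V\in H_0^1((0,\tau);\LL_2(\nu))$. Cut $\bar x$ off near $0$ and $\tau$, and mollify it in time. This gives curves $\bar x_k\in C_c^\infty((0,\tau);\Gamma)$ whose first components tend to $V$ in $H^1$ and whose second components tend to $-\psi_0$ in $\LL_2$. With $x_k=\bar x_k'$, \eqref{norm} gives $\psi_{x_k}\to\psi$.
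\end{proof}

The functional $L_t$ on $\Gamma$ is norm-continuous in $t$, and it never vanishes under $(\mathbf C_1)$. Normalizing its Riesz representer gives a continuous curve $x^\circ$ in $\Gamma$ with $L_tx^\circ(t)=1$. By \eqref{basic},
\begin{equation}\label{cent}
\E\Big[\psi_x\int\gamma\,dM\Big]=\int\gamma(t)L_tx(t)\,dt,\qquad \E[\psi_xS_\beta]=\int\av{f^{(1)}Kv(t)}\,dt .
\end{equation}
So $\psi_x\in\cT^\perp$ if $x$ is centered.

Conversely, let $\psi\in\cT^\perp\subset\cN$ and $\psi_{x_k}\to\psi$. By \eqref{cent}, the $\LL_2$ norm of $t\mapsto L_tx_k(t)$ is at most $C\{\E(\psi_{x_k}-\psi)^2\}^{1/2}$. Replacing $x_k$ by the centered curve $x_k-(L_tx_k)x^\circ$ therefore leaves the limit unchanged. This proves the first assertion, and \eqref{info} follows from \eqref{cent}.

If $(\mathbf C_2)$ fails for $a$, all numerators in \eqref{info} vanish. If it holds for $a$ at time $t_0$ with the pair $x$, restrict the curve $x-(L_tx)x^\circ(t)$ to a small neighborhood of $t_0$. By continuity its numerator is nonzero. \qed

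\subsection{Proof of Theorem \ref{thmain}}\label{s2}

Sufficiency is Theorem \ref{theff}. Suppose that one of the conditions fails. We claim that there are submodels with $|d\theta_h/dh|\ge1$ and $\E S^2$ arbitrarily small. If $(\mathbf C_1)$ holds, this is the singularity of $I$.

Otherwise $L_{t_0}=0$ for some $t_0$. Since $G$ is Lipschitz in time,
\begin{equation}\label{lip}
|L_t(v,w)|\le C|t-t_0|\,\|v\|\qquad\text{for }(v,w)\in\Gamma .
\end{equation}
If the claim were false, $S\mapsto\int\gamma$ would be a well-defined bounded functional on the scores with $a=0$. Its Riesz representer $\psi$ would belong to $\cN$. Let $\psi_{x_k}\to\psi$. By \eqref{cent}, $L_tx_k(t)\to1$ in $\LL_2$. By \eqref{norm}, the first components of $x_k$ tend to $v=\psi_1-\psi_0$ in $\LL_2$. Then \eqref{lip} gives $1\le C|t-t_0|\|v(t)\|$ almost everywhere, which contradicts $\int\|v(t)\|^2dt<\infty$.

Given $R$, rescale such a submodel so that $|\theta_{1/\sqrt n}-\theta_0|\ge3R/\sqrt n$ and $\E S^2\le\log 2$. The $\chi^2$ divergence of the two $n$-samples tends to $e^{\E S^2}-1\le1$, so their total variation distance is at most $1/2+o(1)$. The error probabilities under $\PP$ and under $\PP_{1/\sqrt n}$ thus add up to at least $1/2-o(1)$. The supremum in \eqref{rate} is at least $1/4$ for every $R$. \qed

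\subsection{Proof of Theorem \ref{thslow}}

\textbf{Lower bound.} Let $f=f_{\beta^0}$. For all polynomials $p,q$ of degree at most $k\geq 1$,
\begin{equation}\label{remez}
\sup_\cZ|q|+\|p+qf\|_{\LL_\infty(\mu)}\le C^k\|p+qf\|_{\LL_2(\mu)} .
\end{equation}
Indeed, let $f=E_i$ on the $i$-th interval. The exponential polynomial $p+qE_i$ has order $O(k)$, and it is bounded by $C\|p+qf\|_{\LL_2(\mu)}$ on half of that interval. Lemma \ref{lnaz} extends the bound to $\cZ$ at the cost $C^k$. Subtract two such functions with $E_1\ne E_2$. This bounds $q$ on an interval where $|E_1-E_2|\ge c$, and the lemma then bounds $q$ on $\cZ$.

Let $\PP'$ have $g=\eta=\eta^c=1$ and a parameter $\beta'$ with $|\beta'-\beta^0|=\delta$. Its function $G$ is $G'(t,z)=\exp\{-t(1+f_{\beta'}(z))\}$. In the subspace $\{p+qf\}$ of $\LL_2(\mu)$, let $\Theta(t,\cdot)$ be the Riesz representer of
\[
p+qf\longmapsto\int q\,(f_{\beta'}-f)\,G'(t,\cdot)\,d\mu .
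\]
By \eqref{remez} this functional is well defined, and $|\Theta|+|\partial_t\Theta|\le C^k\delta$.

Take $\delta=C_1^{-k}$ with $C_1$ large, and put $G=G'+\Theta$. Define $\PP$ by $\beta^0$, $\eta=1$, $g=G(0,\cdot)$ and $\eta^c=-\partial_tG/G-f$. Then $\int g\,d\mu=1$, and $g$ and $\eta^c$ tend uniformly to $1$ as $k\to\infty$. So $\PP\in\cM(L)$.

Under $\PP$, the subdensities of $(X,Z)$ for a failure, for a censoring before $\tau$ and for $X=\tau$ are $fG$, $-\partial_tG-fG$ and $G(\tau,\cdot)$. By construction, each differs from its counterpart under $\PP'$ by a bounded function of $z$ that is orthogonal to the polynomials of degree at most $k$. With $\mathrm{He}_j$ the Hermite polynomials,
\[
f_\varepsilon(u-z)=f_\varepsilon(u)\sum_j\frac{(z/\sigma)^j}{j!}\mathrm{He}_j(u/\sigma),\qquad \E|\mathrm{He}_j(\varepsilon/\sigma)|\le\sqrt{j!}\,.
\]
So the two laws of $\Delta$ are within $C^k/\sqrt{k!}$ in total variation. For $k=\lceil3\log n/\log\log n\rceil$ this is $o(1/n)$. The two-point argument bounds the risk below by $c\delta^2$.

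\medskip\textbf{Upper bound.} Now let $\beta^0\in\B$ be the true value. Choose points $z_0,\dots,z_m$ interior to the intervals such that the matrix $(F_j(z_i))$ is invertible. Let $W_i$ be the $\mu$-density proportional to $\{1-(z-z_i)^2/|\cZ|^2\}^k$. It is $O(\sqrt k)$, and it has mass $O(e^{-ck})$ outside any fixed neighborhood of $z_i$.

Let $P_i^\beta$ be $W_i$ times the Taylor polynomial of degree $k$ of $f_\beta$ at $z_i$. Then $\|P_i^\beta-f_\beta W_i\|_{\LL_1(\mu)}=O(e^{-ck})$. The polynomials $W_i$ and $P_i^\beta$ have degree at most $3k$ and are $O(\sqrt k)$ on $\cZ$, so their coefficients are at most $C^k$. By Lemma \ref{lbarg}, $W_i=Kv_i$ and $P_i^\beta=Kw_i^\beta$, with norms at most $(Ck)^{2k}$.

For $i=1,\dots,m$, let $\Phi_i(\beta)$ be the U-statistic with kernel
\[
D\ind_{X'\ge X}\{v_0(U)w_i^\beta(U')-v_i(U)w_0^\beta(U')\}.
\]
The vector $\Phi(\beta)$ is affine in $\beta$. Its mean is $H(\beta-\beta^0)+O(e^{-ck})$, where, uniformly on $\cM(L)$,
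\[
H_{ij}=\Big(\int\av{W_0}\av{W_i}\,\eta\,dt\Big)\{f(z_0)F_j(z_i)-f(z_i)F_j(z_0)+o(1)\}.
\]
The first factor is $\asymp1$. If $a$ is in the kernel of the limit matrix in braces, then $\sum_{j\ge1}a_jF_j$ agrees with a multiple of $f$ at all the $z_i$. This forces $a=0$. So $H^{-1}$ is uniformly bounded, and a minimizer $\check\beta$ of $|\Phi|$ on $\B$ satisfies
\[
\E|\check\beta-\beta^0|^2\le C\,\E\sup_{\beta\in\B}|\Phi(\beta)-H(\beta-\beta^0)|^2\le C\{e^{-ck}+(Ck)^{8k}/n\}.
\]
Take $k=\lfloor\log n/(10\log\log n)\rfloor$. \qed

\subsection{Proof of Theorem \ref{theff}}\label{s4}

\subsubsection{Anchors}

\begin{lem}\label{lanchor}
As $b\to\beta$ in $\B$, $\|\bx^b-\bx^\beta\|^2=\omega(\beta)-\omega(b)+o(1)$. In particular $\omega$ is upper semicontinuous. If $b$ is the anchor of a cube that contains $\beta^0$, then $\bx^b\to\bx^{\beta^0}$ uniformly as the diameter of the cube tends to zero.
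\end{lem}

\begin{proof}
Since $K$ is bounded and $f_b\to f_\beta$ uniformly, every weak limit point of $\Pi_be$ lies in $\Gamma_\beta$. Hence $(\Pi_be,e-\Pi_\beta e)\to0$, that is, $(\Pi_be,\Pi_\beta e)=\|\Pi_be\|^2+o(1)$. Therefore
\[
\|\Pi_be-\Pi_\beta e\|^2=\|\Pi_\beta e\|^2-\|\Pi_be\|^2+o(1).
\]
Sum over $e=2^{-j}e_j$ by dominated convergence. For the last assertion, note that $\omega(b)\ge\omega(\beta^0)$.
\end{proof}

\subsubsection{Means and projections}

For bounded $F$, and with $W_j=Kv_j$, put
\[
\Psi[\bv,F]=\Big(\int p_l\,\{\av{fW_j}\av{FW_k}-\av{fW_k}\av{FW_j}\}\,\eta\,dt\Big)_{j,k,l}.
\]
This is linear in $F$, vanishes at $F=f$, and has norm at most $C\|\bv\|^2\sup|F|$. By \eqref{approx} and Lemma \ref{lmom}, $\widehat\Psi[\bv,F]$ estimates it with bias $O(\delta_n)$ and variance $O(\delta_n^2n^{-1/2})$. So, uniformly over $\|\bv\|\le2$ and $F\in\mathcal F$,
\begin{equation}\label{dev}
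\PP\big(|\widehat\Psi[\bv,F]-\Psi[\bv,F]|>C\delta_n\big)\le Cn^{-1/2}.
\end{equation}
With $H_b=\Psi[\bv^b,f_b^{(1)}]$, we also have
\begin{equation}\label{mean}
\E\UU_n(b)=\Psi[\bv^b,f_b-f]=H_b(b-\beta^0)+O(|b-\beta^0|^2).
\end{equation}

Let $\xi^b=\E[\bar\kappa(\Delta,\Delta')|\Delta]-2\E\kappa$ be the H\'ajek projection of the kernel of $\UU_n(b)$, and let $\Sigma_b$ be its covariance operator. The first equality in \eqref{mean} holds at every point of a submodel. Differentiating it at $h=0$ gives
\begin{equation}\label{cov}
\E[\xi^bS]=-H_ba+O(|b-\beta^0|),
\end{equation}
with a constant that depends on the submodel.

The coordinates of $\xi^{\beta^0}$ span a dense subspace of $\cT^\perp$. Indeed, if $x_j$ denotes the $j$-th pair of $\bx^{\beta^0}$, direct computation shows that they are the $\psi_x$ for the centered curves
\[
x(t)=p_l(t)\{(L_tx_k)x_j-(L_tx_j)x_k\}.
\]
Any centered $x$ equals $(L_tx^\circ)x-(L_tx)x^\circ$. In this expression, approximate $x$ in $\LL_2$, and $x^\circ$ uniformly, by finite combinations of the $p_lx_j$. The claim follows from \eqref{basic} and Theorem \ref{thinfo}. Since $I$ is invertible, \eqref{cov} then shows that $H_{\beta^0}$ is injective.

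\subsubsection{Localization}

Suppose that $\Psi[\bu,F]=0$. Since $u_0=1$ and the $Ku_j$ are total in $\LL_1(\mu)$ by Lemma \ref{lcomp}, we get $\av f F=\av F f$ for almost all $t$. So $F$ is proportional to $f$. By $(\mathbf A_5)$ the map $\beta\mapsto\Psi[\bu,f_\beta]$ vanishes only at $\beta^0$, and by $(\mathbf C_2)$ its derivative there is injective. Hence $|\Psi[\bu,f_\beta]|\ge c|\beta-\beta^0|$ on $\B$. A union bound in \eqref{dev} gives $|\widetilde\beta_0-\beta^0|\le C\delta_n=o(r_0)$ with probability tending to one.

At each level $k$ of Step 2, at most $3^m$ of the possible cubes contain $\beta^0$. Call their anchors \emph{good}; these points are deterministic. Consider the event that, for all $k\le k_n$ and all good anchors $b$ of level $k$,
\[
|\widehat H_b-H_b|\le C\delta_n,\qquad|\UU_n(b)-\E\UU_n(b)|\le\delta_n^{1/4}r_k .
\]
By \eqref{dev} and Chebyshev's inequality, its complement has probability at most
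\[
C(k_n+1)n^{-1/2}+C\sum_{k\le k_n}\frac1{n\delta_n^{1/2}r_k^2}\le o(1)+C\delta_n^{1/2}.
\]
On this event $\widehat H_b\to H_{\beta^0}$ uniformly over the good anchors, by Lemma \ref{lanchor}. If $|\widetilde\beta_k-\beta^0|\le r_k/2$, then $b_k$ is good, and \eqref{mean} gives
\[
|\widetilde\beta_{k+1}-\beta^0|\le C|\UU_n(b_k)-\widehat H_{b_k}(b_k-\beta^0)|\le C(\delta_n^{1/4}+\delta_n+r_k)r_k\le r_{k+1}/2
\]
for large $n$. By induction, the last anchor is good with probability tending to one.

There are at most $3^m$ good anchors at the last level. So we may assume from now on that $b$ is a deterministic sequence with
\begin{equation}\label{good}
|b-\beta^0|\le C(n\delta_n)^{-1/2},\qquad\bx^b\to\bx^{\beta^0}.
\end{equation}
Then $H_b\to H_{\beta^0}$ and $\Sigma_b\to\Sigma_{\beta^0}$. The functions $\rho^2$ are uniformly integrable, so $\lambda\to0$.

\subsubsection{Convergence to the efficient score}

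Let $A=(\Sigma_b+\lambda)^{-1}H_b$, so that $|A|\le C\delta_n^{-1/3}$. We show that
\begin{equation}\label{conv}
A^\top H_b\to I,\qquad \E|A^\top\xi^b+\widetilde S|^2\to0 .
\end{equation}
Fix $a$, and put $\phi_n=(Aa)^\top\xi^b$ and $I_n=(Aa)^\top H_ba$. Then $\E\phi_n^2\le I_n$. For every $y\in\ell^2$,
\[
I_n\ge2y^\top H_ba-y^\top\Sigma_by-\lambda|y|^2\longrightarrow-2\E[(y^\top\xi^{\beta^0})(a^\top\widetilde S)]-\E(y^\top\xi^{\beta^0})^2 .
\]
The $y^\top\xi^{\beta^0}$ are dense in $\cT^\perp$, so $\liminf I_n\ge a^\top Ia$.

Since $|A||b-\beta^0|\to0$, \eqref{cov} gives $\E[\phi_nS]=-I_n+o(1)$ for each score $S$ with direction $a$. By the Cauchy--Schwarz inequality, $I_n$ is therefore bounded. The relation then extends to $a^\top\widetilde S$, which is a limit of such scores. Consequently
\[
\E(\phi_n+a^\top\widetilde S)^2\le a^\top Ia-I_n+o(1)\le o(1).
\]
This proves \eqref{conv}, because $A^\top H_b$ is symmetric.

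\subsubsection{Expansion of $\widehat\beta$}

Each term averaged in Step 3 has mean $\Sigma_b+4\E\kappa\,\E\kappa^\top=\Sigma_b+O(\log n/n)$, and norm at most $C\rho(U)^2\rho(U')\rho(U'')$. Split it according to whether $\rho(U)\le n^{1/8}$. The first part has second moment $O(n^{1/4})$, and the second has first moment $O(\lambda^3)$. Projection on a closed convex set is a contraction, so $|\widehat\Sigma-\Sigma_b|=O_P(\lambda^3)$.

The resolvent identity and \eqref{dev} now give $|\widehat A-A|=O_P(\lambda)$, and $\widehat A^\top\widehat H_b\to I$ in probability. By Lemma \ref{lmom}, \eqref{dev}, \eqref{mean} and \eqref{good},
\[
\UU_n(b)-\widehat H_b(b-\beta^0)=\PP_n\xi^b+O_P(\sqrt{\delta_n/n}).
\]
Multiplying by $-(\widehat A^\top\widehat H_b)^{-1}\widehat A^\top$ and using \eqref{conv}, we obtain
\[
\widehat\beta-\beta^0=-(I+o_P(1))^{-1}\big\{\PP_nA^\top\xi^b+O_P\big((\lambda+\delta_n^{1/6})n^{-1/2}\big)\big\}=I^{-1}\PP_n\widetilde S+o_P(n^{-1/2}).
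\]

\subsubsection{The baseline}

Let $\bq(t)=(\av{fKv_j^b})_j$. By $(\mathbf C_1)$ and \eqref{good}, $\inf_t|\bq(t)|\ge c$ for large $n$. Taylor's formula, \eqref{approx} and Lemma \ref{lmom} give
\[
\sup_t|\widehat\bq(t)-\bq(t)|\le C|\widehat\beta-\beta^0|+\sup_t\big|(\PP_n-\E)[\bw^b(U)Y(t)]\big|+O_P(\delta_n|\widehat\beta-b|+|\widehat\beta-b|^2).
\]
The first two terms are $O_P(n^{-1/2})$ and the last is $o_P(n^{-1/2})$. Replacing $\widehat\bq$ by $\bq$ thus changes $\widehat\Lambda$ by $O_P(n^{-1/2})$, uniformly in $t$. It turns $\widehat\Lambda(t)$ into an i.i.d. average with mean $\Lambda(t)$, to which Lemma \ref{lmom} applies.

Under $\PP_{1/\sqrt n}$, the $o_P$ statements persist by contiguity, and $\widehat\beta$ is regular by Le Cam's third lemma. The remaining bounds are moment bounds whose constants, for large $n$, do not depend on the submodel. This gives \eqref{rate}. \qed

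\subsection{Proof of Theorem \ref{thind}}\label{s5}

Let $\Delta^F=(T\wedge\tau,\ind_{T\le\tau},U)$ be the observation without early censoring, and let $\varphi_x$ be $\psi_x$ evaluated at $\Delta^F$. For a function $\varphi$ of $\Delta^F$ we have $\E\varphi^2\asymp\int\|\varphi_1(t)\|^2dt+\|\varphi_0(\tau)\|^2$.

\begin{lem}\label{lfull}
Let $\varepsilon$ be Gaussian and assume $(\mathbf C_1)$. Every square integrable $\varphi(\Delta^F)$ with $\E[\varphi|Z]=0$ is a limit of functions $\varphi_x$.
\end{lem}

\begin{proof}
By $(\mathbf C_1)$ and Lemma \ref{lbarg}, $f=P/Q$ for real entire functions $P$ and $Q\not\equiv0$. For $z\in\mathbb C^d$ put $A(t,z)=K\varphi_1(t)(z)$, $B(z)=K\varphi_0(\tau)(z)$ and $\bar A(z)^2=\int|A(t,z)|^2dt$. The hypothesis reads
\[
\int A(t,z)f(z)e^{-tf(z)}dt+B(z)e^{-\tau f(z)}=0
\]
almost everywhere on $\cZ$. By analytic continuation it holds on the connected set $\{Q\ne0\}$. On that set define
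\[
\Omega(t,z)=\int_0^te^{(t-t')f(z)}A(t',z)\,dt'.
\]
Then
\begin{equation}\label{ode}
\partial_t\Omega-f\Omega=A,\qquad\Omega(0)=0,\qquad f\Omega(\tau)=-B .
\end{equation}
Where $\operatorname{Re}f\le1$, the definition gives $|\Omega|\le e^\tau\sqrt\tau\bar A$. Where $\operatorname{Re}f>1$, solving \eqref{ode} backwards from $\tau$ gives $|\Omega|\le|B|+\sqrt\tau\bar A$. By Riemann's extension theorem, $\Omega(t,\cdot)$ is entire. Lemma \ref{lbarg} then gives a continuous curve $V$ in $\LL_2(\nu)$ such that
\begin{equation}\label{Vb}
\Omega(t)=KV(t),\qquad\|V(t)\|^2\le C\,\E\varphi^2,
\end{equation}
with $C$ independent of $\sigma$.

By \eqref{ode}, $(V(\tau),-\varphi_0(\tau))\in\Gamma$. Subtracting $\varphi_x$, with $x$ equal to this pair divided by $\tau$, we may assume that $B=\Omega(\tau)=0$. Put $\Omega_1=e^{-it\operatorname{Im}f}\Omega$. As $\Omega_1$ vanishes at both ends,
\[
\bar A^2=\int|\partial_t\Omega_1-(\operatorname{Re}f)\Omega_1|^2dt=\int|\partial_t\Omega_1|^2dt+(\operatorname{Re}f)^2\int|\Omega_1|^2dt .
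\]
Let $\chi_k$ be a smooth cutoff that vanishes within $1/k$ of the ends, equals $1$ beyond $2/k$, and has $|\chi_k'|\le Ck$. Then $\int|\chi_k'\Omega|^2dt$ is at most $C$ times the integral of $|\partial_t\Omega_1|^2$ over the two end intervals of length $2/k$. So it is at most $C\bar A^2$, and it tends to zero for each $z$. By dominated convergence and Lemma \ref{lbarg}, $\chi_k\varphi_1+\chi_k'V\to\varphi_1$ in $\LL_2$.

Mollify $\chi_kV$ and $\chi_k\varphi_1+\chi_k'V$ in time with the same narrow kernel, and call the results $V_k$ and $a_k$. We may arrange that $a_k\to\varphi_1$. By \eqref{ode}, $(V_k,V_k'-a_k)\in C_c^\infty((0,\tau);\Gamma)$. If $x_k$ is its derivative, then $\varphi_{x_k}$ equals $a_k(T,U)$ on $\{T\le\tau\}$ and $0$ elsewhere. Hence $\varphi_{x_k}\to\varphi$.
\end{proof}

Let $\bar F(t)=\PP(T^c\ge t)$, which is bounded below. We first describe the square integrable $\chi(\Delta)$ with $\E[\chi|\Delta^F]=0$. Put
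\[
\bar\chi(t)=-\bar F(t)^{-1}\int_0^t\chi_0\,\eta^c\bar F .
\]
The condition says that $\chi_1=\bar\chi$ and $\chi_0(\tau)=\bar\chi(\tau)$. With $\zeta=\chi_0-\bar\chi$ we have $\bar\chi'=-\eta^c\zeta$. Hence $\chi=\int\zeta(t,U)\,dM^c$.

Now let $\psi\in\cT^\perp$ and $\varphi=\E[\psi|\Delta^F]$. Then $\E[\varphi|Z]=0$, so $\varphi=\lim\varphi_{x_k}$. The function
\[
\psi-\psi_{x_k/\bar F}-(\varphi-\varphi_{x_k})\,\ind_{T^c\ge T\wedge\tau}/\bar F(T\wedge\tau)
\]
depends only on $\Delta$, and its conditional mean given $\Delta^F$ is zero. Therefore $\psi$ is a limit of sums $\psi_x+\int\zeta(t,U)dM^c$.

In such a sum, the first term is orthogonal to the censoring scores and the second to the baseline scores. The argument after \eqref{cent} thus allows us to take $x$ centered. We may also subtract $\E[\zeta(t,U)|X\ge t]$ from $\zeta$, since this removes the projection on the censoring scores, which tends to zero. Conversely, all sums centered in this way belong to $\cT^\perp$.

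The kernels \eqref{extra} have mean zero throughout $\cM'$. Their H\'ajek projections are
\[
\int p_l\,\{\av1u_j(U)-\av{Ku_j}\}\,dM^c,
\]
and these are total among the centered integrals $\int\zeta\,dM^c$. So the coordinates of the enlarged $\xi^{\beta^0}$ span a dense subspace of $\cT^\perp$. The right side of \eqref{info} is a lower bound for $a^\top Ia$, so $I$ is invertible. Section \ref{s4} used $(\mathbf A_3)$ only through these two facts and the boundedness of $\eta^c$, so it applies unchanged. \qed

\subsection{Proof of Theorem \ref{thcox}}\label{s6}

Write $\beta=\beta^0$ and $y=\beta u+s/2$. All constants are independent of $\sigma$, which is large. Completing the square, and using the injectivity of $K$, we find that the corrected pairs are given by
\begin{equation}\label{shift}
w(u)=e^{\beta u-s/2}\,v(u-\sigma^2\beta),\qquad\|(v,w)\|^2\asymp\int v^2(1+e^y)\,d\nu .
\end{equation}
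Put $\varpi=(2\pi s)^{-1/2}e^{-s/8}$ and $W_*(z)=\exp\{-\beta z/2-\beta^2z^2/(2s)\}$. Given $Z=z$, the variable $y$ has density
\begin{equation}\label{dens}
\varpi\,W_*(z)\,e^{\beta zy/s}\,e^{y/2-y^2/(2s)} .
\end{equation}
We must show that $I\asymp\varpi/s^2$.

\medskip\textbf{Lower bound on $I$.} For $i=0,1$, let $x_i$ be the pair with $v_i=y^i/(1+e^y)$. Put $m_j=\int y^j\{2\cosh(y/2)\}^{-1}dy$. By \eqref{shift} and \eqref{dens},
\[
\|x_i\|^2\le C\varpi,\qquad Kv_0=\varpi W_*\{m_0+O(1/s)\},\qquad sKv_1=\varpi W_*\{m_2\beta z+O(1/s)\}.
\]
The curve $x(t)=sx_1-(sL_tx_1/L_tx_0)x_0$ is centered, and $\E\psi_x^2\le Cs^2\varpi$. By \eqref{cent},
\[
\E[\psi_xS_\beta]=\varpi\Big\{m_2\beta\int\Big(\av{z^2fW_*}-\frac{\av{zfW_*}^2}{\av{fW_*}}\Big)dt+O(1/s)\Big\}.
\]
The integrand is a weighted variance of $Z$, and it is bounded below. So $I\ge c\varpi/s^2$ in both models.

\medskip\textbf{Upper bound on $I$.} Let $F$ be bounded, with $\int FW_*d\mu=0$. By \eqref{dens}, $\int FKv\,d\mu=\int vr\,d\nu$, where
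\[
r=\frac{\int(e^{\beta zy/s}-1)FW_*\,d\mu}{\int e^{\beta zy/s}W_*\,d\mu},\qquad|r|\le C\,\frac{|y|}s\,e^{C|y|/s}\sup|F| .
\]
Hence $\int r^2(1+e^y)^{-1}d\nu\le C\varpi s^{-2}\sup F^2$. By \eqref{shift} and the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\Big|\int FKv\,d\mu\Big|\le C\,\frac{\sqrt\varpi}s\,\|(v,w)\|\sup|F|\qquad\text{for }(v,w)\in\Gamma .
\end{equation}

In $\cM$, take $\psi=\widetilde S$ in \eqref{xbar}. Since $\psi$ is orthogonal to the baseline scores, every bounded $\gamma$ satisfies
\begin{equation}\label{parts}
I=\iint\partial_t(KV)\,F\,d\mu\,dt,\qquad F(t,z)=(z-\gamma(t))f(z)G(t,z).
\end{equation}
Choose $\gamma$ so that $\int F(t,\cdot)W_*d\mu=0$ for all $t$. Then $\partial_tF$ is bounded and has the same orthogonality. Integrate by parts in time, and apply \eqref{key} to the pairs $\bar x(t)$. By \eqref{norm} we get $I\le Cs^{-1}\sqrt{\varpi I}$.

In $\cM'$, take $\varphi=\E[\widetilde S|\Delta^F]$, with $V$ as in \eqref{Vb}. The means of $\widetilde S$ and $\varphi$ agree along submodels with $\zeta=0$. By \eqref{ode}, formula \eqref{parts} therefore holds with $G(t,z)=g(z)e^{-tf(z)}$. Now $F$ is smooth in time, and we integrate by parts twice. Apply \eqref{key} to the pairs
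\[
(V(\tau),-\varphi_0(\tau))\qquad\text{and}\qquad\Big(\int_0^tV,\ V(t)-\int_0^t\varphi_1\Big).
\]
They belong to $\Gamma$ by \eqref{ode}, and their norms are at most $C\sqrt I$ by \eqref{Vb}. The same bound follows.

\medskip\textbf{The corrected score.} By \cite{KG}, its asymptotic variance is $\E\psi_x^2/(\E[\psi_xS_\beta])^2$, where $x$ is the curve with $v(t,u)=u-\av{zf}/\av f$. The denominator is positive and does not depend on $\sigma$. Uniformly over bounded $z'$, we have $\int(u-z')^2e^yd\nu\asymp s^2e^s$. This bounds $\E\psi_x^2$ from above by \eqref{basic}, and from below on the event $\{X=\tau\}$. \qed

\section{Appendix}

\begin{lem}\label{lcomp}
The operator $K:\LL_2(\nu)\to\LL_1(\mu)$ is compact and has dense range. Consequently $\delta_n\to0$.
\end{lem}

\begin{proof}
Let $\|v\|\le1$. The image of $v\ind_{|v|>R}$ has $\LL_1(\mu)$ norm at most $1/R$. The images of the $v\ind_{|v|\le R}$ are bounded and equicontinuous, because translation of $f_\varepsilon$ is continuous in $\LL_1$. This gives compactness. If a bounded $F$ annihilates the range, then $(F\mu)\star f_\varepsilon=0$. The Fourier transform of $F\mu$ is entire and vanishes near the origin, so $F=0$. Finally, $\mathcal F$ is compact for the uniform norm, so the products $FKv$ form a totally bounded subset of $\LL_1(\mu)$. Approximating a finite net by elements of the range gives $\delta_n\to0$.
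\end{proof}

\begin{lem}\label{lbarg}
Let $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Let $\mathfrak m$ be the convolution of $\mu$ with the density $(\pi\sigma^2)^{-d}e^{-|z|^2/\sigma^2}$ on $\mathbb C^d$. Then $K$ is an isometry from $\LL_2(\nu)$ onto the entire functions in $\LL_2(\mathfrak m)$ that are real on $\R^d$. These functions have order at most $2$.
\end{lem}

\begin{proof}
If $\mu$ is replaced by a point mass at $z_0$, this is Bargmann's isometry \cite{Ba}, which sends the Hermite polynomials centered at $z_0$ to the powers of $z-z_0$. Integrate over $z_0$. For surjectivity, note that the preimages obtained for different $z_0$ coincide, by uniqueness of the two-sided Laplace transform.
\end{proof}

\begin{lem}[Tur\'an--Nazarov inequality \cite{Naz}]\label{lnaz}
Let $E(z)=\sum_iP_i(z)e^{\lambda_iz}$ have order $k=\sum_i(1+\deg P_i)$. For an interval $J$ and a set $J'\subset J$ of positive measure,
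\[
\sup_J|E|\le e^{|J|\max_i|\operatorname{Re}\lambda_i|}\,(C|J|/|J'|)^{k-1}\sup_{J'}|E|,
\]
where $C$ is an absolute constant.
\end{lem}

Polynomial coefficients are obtained from constant ones by letting exponents coalesce.

\begin{lem}\label{lmom}
Let $\UU_n$ be an $\ell^2$-valued U-statistic of order two, with kernel $\kappa$ and H\'ajek projection $\xi$. Let $\phi(\Delta)$ be $\ell^2$-valued. Then
\begin{gather*}
\E|\UU_n-\E\UU_n|^2\le C\E|\kappa|^2/n,\qquad\E|\UU_n-\E\UU_n-\PP_n\xi|^2\le C\E|\kappa|^2/n^2,\\
\E\sup_t|(\PP_n-\E)[\phi\,Y(t)]|^2\le C\E|\phi|^2/n .
\end{gather*}
The last bound also holds with $N(t)$ in place of $Y(t)$.
\end{lem}

\begin{proof}
The first two bounds are Hoeffding's decomposition \cite[Chapter 12]{vdV}, summed over the coordinates. For the last, symmetrize, order the $X_i$, and apply Doob's inequality conditionally on the data.
\end{proof}

\end{document}
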